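\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\F}{\bar{F}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title{Pooling Linear Demand Markets:\\ Increasing Elasticity and Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the price elasticity of expected demand remains increasing after many linear stochastic markets have been pooled. Equivalently, for a non-negative demand level $X$ with continuous distribution and finite mean, we ask when the sum of $n$ independent copies of $X$ has \emph{decreasing generalized mean residual demand} (DGMRD) for all large $n$. We prove that this forces $\theta:=\sup\{\tau:\ex e^{\tau X}<\infty\}$ to be positive and, if $\theta$ is finite, that it forces $\ex X^2e^{\theta X}=\infty$. No regularity of the tail is assumed. Hence, every heavy-tailed distribution with finite mean, the lognormal included, has infinitely many sums that are not DGMRD. Conversely, the condition is sufficient for bounded densities that are log-concave near the upper end of their support or have a smooth tail of order $x^{-\beta}e^{-\theta x}$, whatever gaps and modes lie below the tail. In the second family, it reads $\beta\le3$. Finally, a heavy-tailed distribution whose sums have \emph{increasing generalized failure rate} (IGFR) for all large $n$ must satisfy $\ex\sqrt X=\infty$, and the exponent $1/2$ is sharp.
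\end{abstract}

\section{Introduction}

\subsection{Problem Formulation and Motivation}
A seller who faces the demand $(X-p)_+$ at price $p$, where the demand level $X$ is random, has expected revenue $p\,\ex(X-p)_+$. Leonardos and Melolidakis \cite{LM} showed that the price elasticity of expected demand is increasing precisely when $X$ is DGMRD. This class is large. It contains all IGFR distributions with finite mean, as well as some mixtures over disjoint intervals, and it allows tails as heavy as those of the Pareto and lognormal distributions.

Demand levels are frequently totals over regions, customers or periods. In \cite{LM}, such aggregation is modelled by convolution, and the sum of two log-logistic variables is shown numerically not to be DGMRD. This settles closure of the class, but it does not tell a modeller which distributions are affected. One may also suspect that the failure concerns only a small number of markets, since a large sum is nearly normal and the normal distribution has increasing elasticity. We therefore ask:
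\begin{quote}
For which demand distributions is the total of $n$ independent markets DGMRD for all large $n$?
\end{quote}
The answer depends on the tail. Pooling repairs gaps and multiple modes under mild conditions, but it destroys the property for every heavy-tailed distribution and even for some distributions with exponential tails.

\subsection{Model and Results}
Let $X\ge0$ have continuous cdf $F$, tail $\F:=1-F$, upper endpoint $H\le\infty$ and, except in Section~\ref{sec:igfr}, finite mean $\mu$. Let $Z_n:=X_1+\dots+X_n$ be the sum of $n$ independent copies of $X$, with tail $\F_n$. For $0<p<nH$, the expected demand, the \emph{mean residual demand} function and the price elasticity of the pooled market are
\[
D_n(p):=\ex(Z_n-p)_+,\qquad \m_n(p):=\frac{D_n(p)}{\F_n(p)},\qquad \varepsilon_n(p):=-\frac{pD_n'(p)}{D_n(p)}=\frac{p}{\m_n(p)}.
\]
We say that $Z_n$ is DMRD if $\m_n$ is non-increasing, and that it is DGMRD if $\varepsilon_n$ is non-decreasing. The first property implies the second, and the second is equivalent to log-concavity of $t\mapsto D_n(e^t)$. Let
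\[
M(\tau):=\ex e^{\tau X},\qquad \theta:=\sup\{\tau\ge0:M(\tau)<\infty\}.
\]
We call $X$ \emph{heavy-tailed} if $\theta=0$. The condition that governs pooling is
\begin{equation}\label{cond}
\theta=\infty,\qquad\text{or}\qquad 0<\theta<\infty\ \text{ and }\ \ex X^2e^{\theta X}=\infty.
\end{equation}

Our main result, Theorem~\ref{thm:nec}, states that \eqref{cond} is necessary for $Z_n$ to be DGMRD for all large $n$. It is necessary even if the property is only required for $n=2^j$, with $j$ large. Consequently, no subclass of the DGMRD class that is closed under convolution contains a heavy-tailed distribution.

In Theorem~\ref{thm:suf}, we show that \eqref{cond} is also sufficient for two families of bounded densities. The first consists of those that are log-concave near $H$. The second consists of those with a tail of order $x^{-\beta}e^{-\theta x}$ that obeys natural bounds on two derivatives. Here the threshold is exactly $\beta=3$. Example~\ref{ex:osc} shows that some regularity of the tail is needed for sufficiency.

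The IGFR property also makes sense when the mean is infinite. In Theorem~\ref{thm:igfr}, we show that a heavy-tailed distribution whose large sums are all IGFR has $\ex\sqrt X=\infty$.

\subsection{Related Literature}
The IGFR class is a standard tool in pricing and contracting \cite{LP,La}, and its inclusion in the DGMRD class goes back to \cite{BCR}. For a single distribution, \cite{La} and \cite{LM} relate the finite moments to the limit of the generalized failure rate and of the elasticity, respectively. Those results place no restriction on the decay rate beyond a power bound. Closure properties are studied in \cite{Pa,BM,LM}, and the lack of closure under convolution complicates the comparative statics of \cite{LMK}. To our knowledge, the earlier negative results on convolution all concern particular distributions.

The idea that repeated convolution improves shape is classical. Odlyzko and Richmond \cite{OR} prove log-concavity of high convolution powers of finitely supported lattice distributions, away from the ends of the support. Our treatment of log-concave tails adapts the saddlepoint method of Daniels \cite{Da} and Jensen \cite{Je}, and we claim no novelty for that technique.

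The mechanism behind Theorem~\ref{thm:nec} is the transition from many small contributions to one large contribution in the deviations of a sum \cite{Na}. Armend\'ariz, Grosskinsky and Loulakis \cite{AGL} show that both regimes coexist at a critical scale for lattice distributions with power or stretched exponential tails and finite variance. Their analysis uses precise tail asymptotics. Since we assume none, the scale of coexistence has to be found by a selection argument. Finally, the exponent $1/2$ in Theorem~\ref{thm:igfr} comes from the same obstruction as in Simon's theorem \cite{Si}, which states that the logarithm of a positive $\alpha$-stable variable has a log-concave density if and only if $\alpha\le1/2$.

\section{Increasing Elasticity in Pooled Markets: A Necessary Condition}\label{sec:nec}
The aim of this section is to prove the necessity of \eqref{cond}. We say that an infinite set $\N=\{n_1<n_2<\cdots\}$ of positive integers has \emph{bounded ratios} if $\sup_j n_{j+1}/n_j<\infty$.

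\begin{theorem}\label{thm:nec}
Let $X$ be a non-negative random variable with continuous distribution and finite mean. If $Z_n$ is DGMRD for every $n$ in a set $\N$ with bounded ratios, then \eqref{cond} holds.
\end{theorem}

The proof reweights the distribution of $(X_1,\dots,X_n)$ by a power of $Z_n$. If \eqref{cond} fails, a suitable power gives equal weight to outcomes with and without an exceptionally large market, and the total is well separated in the two cases. A DGMRD total cannot behave in this way. We need three lemmas, the first of which provides moments.

\begin{lemma}\label{lem:mom}
Let $Z$ be DGMRD with mean $z$ and $\ex|Z-z|\le d$. If $\kappa:=z/(12d)\ge4$, then $\ex(Z/z)^s\le2$ for $2\le s\le\kappa/2$.
\end{lemma}
\begin{proof}
Write $D(p)=\ex(Z-p)_+$. At $p=z-2d\ge z/2$, we have $P(Z>p)\ge1/2$ and $D(p)\le3d$. Hence, the elasticity is at least $\kappa$ at this price and at all higher prices. It follows that $D(zv)\le dv^{-\kappa}$ for $v\ge1$. By Taylor's formula,
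\[
\ex(Z/z)^s\le1+s\frac{D(z)}z+s(s-1)\int_1^\infty v^{s-2}\frac{D(zv)}z\d v\le1+\frac1{12\kappa}\left(s+\frac{s(s-1)}{\kappa-s+1}\right)\le2.\qedhere
\]
\end{proof}

The law of large numbers gives $\ex|Z_n-n\mu|=o(n)$. Thus, \emph{if infinitely many $Z_n$ are DGMRD, then all moments of $X$ are finite}. In that case, we may take $d=\sigma\sqrt n$, where $\sigma^2$ is the variance of $X$, and obtain for every large $n$ at which $Z_n$ is DGMRD that
\begin{equation}\label{rootn}
\ex\left(Z_n/(n\mu)\right)^{s_n}\le2,\qquad s_n:=\mu\sqrt n/(24\sigma).
\end{equation}
The second lemma rules out two separated concentrations of mass.

\begin{lemma}\label{lem:phases}
Let $Z$ be DGMRD, let $r\ge2$ with $\ex Z^r<\infty$, and let $\mathrm{d}Q=Z^r\d P/\ex Z^r$. If $w\ge1/r$ and
\[
Q(|\log Z-a|\le w)\ge1/3,\qquad Q(\log Z\ge a+\Delta)\ge1/3
\]
for some real $a$ and $\Delta$, then $\Delta\le100w$.
\end{lemma}
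\begin{proof}
Under $Q$, let $B$ be independent of $Z$ with density $r(r-1)v^{r-2}(1-v)$ on $(0,1)$. Then $ZB$ has density $r(r-1)p^{r-2}D(p)/\ex Z^r$, where $D(p)=\ex(Z-p)_+$. The density of $V:=\log(ZB)$ is therefore proportional to $e^{(r-1)t}D(e^t)$. It is log-concave, so $V$ has a non-decreasing hazard rate.

Since $|\log B|$ has mean $1/r+1/(r-1)\le3w$, we have $\log B\ge-12w$ with probability at least $3/4$. Hence,
\[
Q(a-13w\le V\le a+w)\ge1/4,\qquad Q(V\ge a+\Delta-12w)\ge1/4.
\]
By the first inequality, the hazard rate of $V$ is at least $1/(56w)$ beyond $a+w$. The second then gives $\Delta-13w\le56w\log4$.
\end{proof}

The third lemma selects the scale at which a single large market takes over.

\begin{lemma}\label{lem:scale}
Suppose that $\theta<\infty$ and $A:=\ex X^2e^{\theta X}<\infty$. There is a sequence of pairs $(y,\eta)$ of positive numbers along which $y\to\infty$, $\eta\to0$, $y\eta\to\infty$, and
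\begin{equation}\label{scale}
\ex\left[X^2e^{(\theta+\eta)X};X\le y\right]=2A,\qquad y^2\,\ex\left[e^{(\theta+\eta)X};y<X\le2y\right]\to\infty.
\end{equation}
\end{lemma}
\begin{proof}
For large $j$, let $y_j=2^j$, define $\eta_j>0$ by the equation in \eqref{scale}, and put $a_j=y_j\eta_j$. The sequence $\eta_j$ is non-increasing. It tends to $0$, since a positive limit would contradict the definition of $\theta$. Moreover, $a_j\to\infty$. Indeed, along a subsequence with $a_j$ bounded, dominated convergence would make the left side of the equation tend to $A$.

Write $\eta_{j+1}=(1-\delta_j)\eta_j$ with $0\le\delta_j<1$. If $\delta_j<a_j^{-1/2}$ for all large $j$, then eventually $a_{j+1}\ge\frac32a_j$. This gives $\sum\delta_j<\infty$, which contradicts $\eta_j\to0$. Hence, $\delta_j\ge a_j^{-1/2}$ for infinitely many $j$.

Fix such a $j$. The function $s\mapsto\ex[X^2e^{(\theta+s)X};X\le y_j]$ is convex, is at most $A$ at $0$, and equals $2A$ at $\eta_j$. Its value at $\eta_{j+1}$ is thus at most $(2-\delta_j)A$. By the definition of $\eta_{j+1}$,
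\[
\ex\left[X^2e^{(\theta+\eta_{j+1})X};y_j<X\le2y_j\right]\ge\delta_jA.
\]
Consequently, $4y_j^2\,\ex[e^{(\theta+\eta_j)X};y_j<X\le2y_j]\ge A\delta_je^{\delta_ja_j}\ge Aa_j^{-1/2}e^{\sqrt{a_j}}$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
All moments of $X$ are finite. Hence, if \eqref{cond} fails, then $\theta<\infty$ and $A=\ex X^2e^{\theta X}<\infty$, including when $\theta=0$. Fix $K\ge1$ and let $(y,\eta)$ run through the sequence of Lemma~\ref{lem:scale}. Let $n$ be the largest element of $\N$ with $K\sqrt n\le y$, so that
\[
K\sqrt n\le y\le CK\sqrt n.
\]
In this proof, $c$ and $C$ denote positive constants that depend on $F$ and $\N$ but not on $K$. All statements hold for sufficiently large $y$, with $K$ fixed.

Put $\bar\tau=\theta+\eta$. For $0\le\tau\le\bar\tau$, let $M_y(\tau)=\ex[e^{\tau X};X\le y]$. Let $P_\tau$ be the distribution $e^{\tau x}\mathbf 1_{\{x\le y\}}\d F(x)/M_y(\tau)$, and let $\psi(\tau)$ be its mean. By \eqref{scale}, $1/2\le M_y(\tau)\le C$ and $P_\tau$ has second moment at most $4A$. Since $\psi'$ is the variance,
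\[
c\le\psi(\tau)\le C,\qquad 0\le\psi'(\tau)\le4A.
\]
Call market $i$ \emph{large} if $X_i>y$, and let $N$ be the number of large markets. Finally, put $\mathrm{d}Q_r=Z_n^r\d P/\ex Z_n^r$ and $r_1=n\bar\tau\psi(\bar\tau)$.

\medskip\noindent\emph{Step 1: the two regimes are concentrated and separated.}
Let $0<r\le r_1$. Condition on the set of large markets and on their values. Suppose that there are $k$ of them, with total $s\ge ky$, where $s=0$ if $k=0$. The equation
\begin{equation}\label{centre}
z=s+(n-k)\psi(r/z)
\end{equation}
has a unique root $z\ge r/\bar\tau$. Indeed, $z-(n-k)\psi(r/z)$ increases to infinity, and at $z=r/\bar\tau$ it is at most $k\psi(\bar\tau)\le s$. Let $z_0$ be the root for $k=0$. Then $cn\le z_0\le Cn$.

The increasing function $\Phi(v)=v-n\psi(r/v)$ vanishes at $z_0$, and $\Phi'(v)\le1+4A\bar\tau n/z_0\le C$ for $v\ge z_0$. If $k\ge1$, then $\Phi(z)=s-k\psi(r/z)\ge y/2$. Therefore,
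\begin{equation}\label{separated}
z\ge z_0+cK\sqrt n\qquad\text{whenever }k\ge1.
\end{equation}

Now put $\tau=r/z$ and $G(v)=(v/z)^re^{-\tau(v-z)}$, so that $v^r$ is proportional to $G(v)e^{\tau v}$. The inequalities $\log(1+x)\le x$ and, for $|x|\le1/2$, $\log(1+x)\ge x-x^2$ give
\begin{equation}\label{weight}
G\le1,\qquad G(v)\ge\exp\left(-C(v-z)^2/n\right)\quad\text{for }|v-z|\le z/2.
\end{equation}
Under $Q_r$, the conditional distribution of the other $n-k$ markets is the product measure $P_\tau^{\otimes(n-k)}$ reweighted by $G(Z_n)$. Under this product measure, $Z_n$ has mean $z$, by \eqref{centre}, and variance at most $4An$. By Chebyshev's inequality and \eqref{weight}, the mean of $G(Z_n)$ is at least $c$. It follows that
\begin{equation}\label{concentrated}
\ex_{Q_r}\left[(Z_n-z)^2\mid\text{the large markets and their values}\right]\le Cn.
\end{equation}

\medskip\noindent\emph{Step 2: large markets prevail at $r=r_1$.}
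Here $z_0=n\psi(\bar\tau)$. Let $G$ be the function that corresponds to $k=0$, for which $\tau=\bar\tau$. For $y<s\le2y$, Chebyshev's inequality and \eqref{weight} show that $G(s+Z_{n-1})$ has mean at least $c_K>0$ under $P_{\bar\tau}^{\otimes(n-1)}$, where $c_K$ may depend on $K$. Using $G\le1$ in the denominator and then \eqref{scale}, we obtain
\[
\frac{Q_{r_1}(N=1)}{Q_{r_1}(N=0)}\ge\frac{c_Kn}{M_y(\bar\tau)}\,\ex\left[e^{\bar\tau X};y<X\le2y\right]\to\infty.
\]

\medskip\noindent\emph{Step 3: large markets are negligible at some $r_0\in[c\sqrt n,r_1]$.}
If $\theta>0$, take $r_0=n\theta\psi(\theta)$. For $k=0$, we then have $\tau=\theta$. Using $G\le1$ in the numerator and the lower bound on its mean in the denominator,
\[
\frac{Q_{r_0}(N\ge1)}{Q_{r_0}(N=0)}\le C\left[\left(\frac{M(\theta)}{M_y(\theta)}\right)^n-1\right]\to0,
\]
because $n\,\ex[e^{\theta X};X>y]\le\ex[X^2e^{\theta X};X>y]\to0$.

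If $\theta=0$, take $r_0=s_n/2$, with $s_n$ as in \eqref{rootn}. Then $r_0\le r_1$, since $r_1\ge cn\eta\ge c\sqrt n\,y\eta/K$ and $y\eta\to\infty$. The Cauchy--Schwarz and Jensen inequalities give $Q_{r_0}(N\ge1)\le(2n\F(y))^{1/2}\to0$.

\medskip\noindent\emph{Step 4: coexistence.}
Since $X$ has all moments, $Q_r(N\ge1)$ is continuous in $r$. By Steps 2 and 3, it equals $1/2$ for some $r\in[r_0,r_1]$. For this $r$, \eqref{separated}, \eqref{concentrated} and Chebyshev's inequality yield
\[
Q_r\left(|Z_n-z_0|\le C\sqrt n\right)\ge1/3,\qquad Q_r\left(Z_n\ge z_0+(cK-C)\sqrt n\right)\ge1/3.
\]
Recall that $cn\le z_0\le Cn$ and $r\ge c\sqrt n$. For large $K$, Lemma~\ref{lem:phases} thus applies with $a=\log z_0$, $w=C'/\sqrt n$ and $\Delta=c'K/\sqrt n$, where $c',C'>0$ do not depend on $K$. It gives $c'K\le100C'$, which is false when $K$ is large enough.
\end{proof}

\begin{example}[Heavy-tailed demand]
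The lognormal distribution and the Weibull distribution with shape parameter less than $1$ are IGFR and have all moments. Nevertheless, by Theorem~\ref{thm:nec}, their sums $Z_{2^j}$ are neither DGMRD nor IGFR for infinitely many $j$. For Pareto and log-logistic distributions with finite mean, Lemma~\ref{lem:mom} shows that only finitely many $Z_n$ are DGMRD.
\end{example}

\section{Recovery of the DGMRD Property in Large Markets}\label{sec:suf}
We now show that \eqref{cond} is the exact condition when the tail is regular. Below the tail, we only require a bounded density.

\begin{theorem}\label{thm:suf}
Let $X$ be a non-negative random variable with a bounded density $f$.
\begin{enumerate}
\item[(i)] If $f$ is positive and log-concave on $(x_0,H)$ for some $x_0<H$, then $Z_n$ is DMRD, and hence DGMRD, for all large $n$.
\item[(ii)] Let $f(x)=q(x)e^{-\theta x}$ with $0<\theta<\infty$. Suppose that $q$ is twice continuously differentiable on some interval $[x_0,\infty)$, with $x_0>0$, and that on this interval
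\[
q(x)\ge cx^{-\beta},\qquad |q^{(j)}(x)|\le Cx^{-\beta-j}\quad(j=0,1,2)
\]
for some $\beta\in\mathbb R$ and $c,C>0$. Then $Z_n$ is DGMRD for all large $n$ if and only if $\beta\le3$.
\end{enumerate}
\end{theorem}

In (ii), condition \eqref{cond} is equivalent to $\beta\le3$, so necessity follows from Theorem~\ref{thm:nec}. The rest of the proof occupies the next two subsections. From now on, constants may depend on $f$, and $a\asymp b$ means that $ca\le b\le Ca$.

\subsection{Exponential Tilting and Log-Concave Tails}
In both cases, $\theta>0$. For $0\le\tau<\theta$, let $f_\tau(x)=e^{\tau x}f(x)/M(\tau)$, with mean $\mu_\tau$, variance $\sigma_\tau^2$ and characteristic function $\phi_\tau$. In this section, $P_\tau$ and $\ex_\tau$ refer to independent markets with density $f_\tau$, and $b:=\sigma_\tau\sqrt n$.

For $\tau>0$, let $\Gamma$ be an independent gamma variable with shape $2$ and rate $\tau$, and let $k_\tau$ be the density of $-\Gamma$. Let $T:=f_\tau^{*n}*k_\tau$ be the density of $Z_n-\Gamma$ under $P_\tau$. Writing out the convolution gives
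\[
D_n(p)=\tau^{-2}M(\tau)^ne^{-\tau p}\,T(p).
\]
For $n\ge2$, the density $f^{*n}$ is continuous, so $T$ is twice continuously differentiable. Since $1/\m_n=\tau-T'/T$, we have
\begin{equation}\label{criteria}
\m_n'=\m_n^2\,(\log T)'',\qquad \varepsilon_n'(p)\ge\tau-\frac{|T'(p)|+p|T''(p)|}{T(p)}.
\end{equation}
The Fourier transform of $T$ is $\phi_\tau(t)^n(1+it/\tau)^{-2}$. We use two elementary bounds on the characteristic function $\phi$ of a density.
\begin{enumerate}
\item[(F1)] If the variance is $s^2$ and the third absolute central moment is $\rho$, then $|\phi(t)|\le e^{-s^2t^2/3}$ for $|t|\le s^2/(4\rho)$.
\item[(F2)] If the density is at least $a/L$ on an interval of length $L$, then $|\phi(t)|\le1-c_\delta a$ for $|t|\ge\delta/L$, where $c_\delta>0$ depends only on $\delta>0$.
\end{enumerate}
The first follows from a Taylor expansion of $|\phi|^2$, and the second by splitting off a uniform component.

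\begin{lemma}\label{lem:gauss}
Consider a sequence of triples $(n,\tau,p)$ with $n\to\infty$, $\liminf\tau b>0$ and $p=n\mu_\tau+O(b)$. Suppose that $n\,\ex_\tau|X-\mu_\tau|^3=o(b^3)$ and that, for some $t_0$ with $bt_0\to\infty$,
\begin{equation}\label{fourier}
|\phi_\tau(t)|\le e^{-c\sigma_\tau^2t^2}\ \text{ for }|t|\le t_0,\qquad b^3\int_{|t|>t_0}\min\{t^2,\tau^2\}|\phi_\tau(t)|^n\d t\to0.
\end{equation}
Then eventually $\m_n'(p)<0$.
\end{lemma}
\begin{proof}
By passing to subsequences, we may assume that $\tau b\to\lambda\in(0,\infty]$. By Lyapunov's theorem, $(Z_n-n\mu_\tau-\Gamma)/b$ converges in distribution to $\xi-\Gamma_\lambda$. Here $\xi$ is standard normal, $\Gamma_\lambda$ is an independent gamma variable with shape $2$ and rate $\lambda$, and $\Gamma_\infty=0$. By \eqref{fourier} and dominated convergence, the characteristic functions converge in $L^1((1+t^2)\d t)$. Hence, $v\mapsto bT(n\mu_\tau+bv)$ converges to the limit density uniformly, together with its first two derivatives.

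The limit density is normal if $\lambda=\infty$ and is proportional to $e^{\lambda v}\,\ex(\xi-\lambda-v)_+$ otherwise. The mean residual function of $\xi$ has derivative $-\mathrm{Var}(\xi\mid\xi>x)<0$ at $x$. In both cases, therefore, the limit density is positive and its logarithm has a negative second derivative. The claim follows from \eqref{criteria}.
\end{proof}

The next lemma contains part (i) of Theorem~\ref{thm:suf}.

\begin{lemma}\label{lem:bulk}
Under the assumptions of either part of Theorem~\ref{thm:suf}, for every $0<\tau_0<\theta$ we have $\m_n'<0$ on $(0,n\mu_{\tau_0}]$ for all large $n$. Under the assumptions of (i), the same holds on $(0,nH)$.
\end{lemma}
\begin{proof}
Suppose that, for some scale $s=s(\tau)$ and with constants independent of $\tau$,
\begin{equation}\label{regular}
\begin{gathered}
\sigma_\tau\asymp s,\qquad \ex_\tau|X-\mu_\tau|^3\le Cs^3,\qquad \min\{|t|,\tau\}|\phi_\tau(t)|\le C/s,\\
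f_\tau\le C/s,\qquad f_\tau\ge c/s\ \text{ on an interval of length }cs.
\end{gathered}
\end{equation}
Then the moment condition of Lemma~\ref{lem:gauss} holds, and so does \eqref{fourier} with $t_0=c/s$. Indeed, (F1) gives the first part of \eqref{fourier}. By (F2) and Plancherel's identity, the second expression in \eqref{fourier} is at most $Cb^3s^{-2}(1-c)^{n-4}\int f_\tau^2\le Cn^{3/2}(1-c)^{n-4}$. For $0\le\tau\le\tau_0$, \eqref{regular} holds with $s=1$.

Suppose that the first claim fails along a sequence $(n,p)$. After passing to a subsequence, there are three cases. If $(p-n\mu)/\sqrt n$ is bounded, Lemma~\ref{lem:gauss} with $\tau=n^{-1/2}$ gives a contradiction. If this ratio tends to $+\infty$, we apply the same lemma with $\tau\le\tau_0$ chosen so that $n\mu_\tau=p$, for which $\tau\sqrt n\to\infty$.

If the ratio tends to $-\infty$, put $w=n\mu-p$. By (F1), (F2) and Fourier inversion, $f^{*j}\le C/\sqrt j$. Split the markets into two groups of nearly equal size. If the total is $p$, then one group is at least $w/2$ below its mean. Chebyshev's inequality therefore gives $f^{*n}(p)\le C\sqrt n/w^2$. Since $D_n(p)\le2w$ and $\F_n(p)\to1$, we get $\m_n'(p)=f^{*n}(p)D_n(p)/\F_n(p)^2-1\to-1$. This proves the first claim.

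Now assume (i). Then $\mu_\tau\uparrow H$ as $\tau\uparrow\theta$. This is immediate if $\theta=\infty$. If $\theta<\infty$, then $H=\infty$ and log-concavity gives $f(x)\ge ce^{-\theta x}$ for large $x$, so $\log M$ and its derivative $\mu_\tau$ are unbounded. By Lemma~\ref{lem:gauss}, applied at $p=n\mu_\tau$, it remains to verify \eqref{regular} and $\tau s\ge c$ for $\tau_0\le\tau<\theta$.

Increase $x_0$ slightly, so that $f(x_0)>0$ and the slopes of $\log f$ on $[x_0,H)$ are bounded above. Let $f_*$ be the density $f_\tau$ conditioned on $[x_0,H)$, with mean $a$ and standard deviation $s$. Like every log-concave density, it satisfies $f_*(x)\le Cs^{-1}e^{-c|x-a|/s}$ and is at least $c/s$ on an interval of length $cs$, with absolute constants \cite[Section 5]{LV}.

Fix $x_1\in(x_0,H)$. On $[x_0,x_1]$, we have $f_*\le\|f\|_\infty/\F(x_1)$. For $x\ge x_1$, integrating the inequality $f_*(x-v)\ge f_*(x)e^{-(\tau+C)v}$ over $0\le v\le x_1-x_0$ gives $f_*(x)\le C\tau$. Hence, $\tau s\ge c$. Moreover,
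\[
f_\tau(x)\le Cf_*(x_0)e^{-\tau(x_0-x)}\quad(x<x_0),\qquad \F(x_0)f_*(x)\le f_\tau(x)\le f_*(x)\quad(x\ge x_0).
\]
It follows that $f_\tau(x)\le Cs^{-1}e^{-c|x-a|/s}$ everywhere, and that $P_\tau(X<x_0)\le C/(\tau s)$. Since $f_*$ has total variation at most $C/s$, we also have $|\phi_\tau(t)|\le C/(s|t|)+C/(\tau s)$. These bounds give \eqref{regular}.
\end{proof}

\subsection{Exponential Tails with a Power Factor}
For $\beta>1$, sufficiently high prices are exceeded mainly through a single large market, and the normal approximation fails. We show that the resulting curvature of $T$ is too small to reverse the elasticity when $\beta\le3$.

\begin{proof}[Proof of Theorem~\ref{thm:suf}(ii)]
Let $\beta\le3$, and suppose that $\varepsilon_n'(p)\le0$ along a sequence $(n,p)$ with $n\to\infty$. By Lemma~\ref{lem:bulk}, for each $\tau_0<\theta$ we eventually have $p>n\mu_{\tau_0}$. By continuity, we can thus choose $\tau\to\theta$ such that
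\[
p=n\mu_\tau+2b+u,\qquad u:=1/(\theta-\tau)\to\infty.
\]
Put $\nu:=nu^{1-\beta}/M(\tau)$. Since $f_\tau(x)=q(x)e^{-x/u}/M(\tau)$, we have
\begin{equation}\label{profile}
nf_\tau(x)\asymp\frac\nu u\left(\frac xu\right)^{-\beta}e^{-x/u}\qquad(x\ge x_0).
\end{equation}
Also, $M(\tau)$ is of order $1$, $\log u$ or $u^{1-\beta}$, according as $\beta>1$, $\beta=1$ or $\beta<1$. Direct integration gives
\[
f_\tau\le C,\quad \mu_\tau\le Cu,\quad \nu\ge cu^{-2},\quad nP_\tau(X\ge u)\le C\nu,\quad n\,\ex_\tau X^3\le C\nu u^3,
\]
and, with $\gamma:=\min\{1,(3-\beta)/2\}$,
\begin{align*}
\beta<3:&\qquad b^2\asymp\nu u^2,\qquad n\mu_\tau\le C\nu u^{2-\gamma};\\
\beta=3:&\qquad b^2\asymp n\log u,\qquad \nu\asymp n/u^2,\qquad \mu_\tau\le C.
\end{align*}
We first establish two estimates and then distinguish four cases.

\medskip\noindent\emph{A lower bound for $T(p)$.}
By the Chebyshev and Markov inequalities, the following three events hold together with $P_\tau$-probability at least $1/2$: $|Z_{n-1}-(n-1)\mu_\tau|\le2b$; $\Gamma\le u$; and at most $C\nu$ of the first $n-1$ markets are at least $u$. In that case, the value $p-Z_{n-1}+\Gamma$ required of the last market lies in $[u,Lu]$, where $L=C(1+b/u)$. Any of the $n$ markets can play the role of the last one, and each configuration is then counted at most $1+C\nu$ times. By \eqref{profile},
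\begin{equation}\label{lower}
T(p)\ge\frac{n}{2(1+C\nu)}\inf_{[u,Lu]}f_\tau\ge\frac{c\nu}{(1+\nu)u}\,e^{-Cb/u}.
\end{equation}

\medskip\noindent\emph{A decomposition of $T$.}
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x_0\le y\le u$, put
\[
f_{\mathrm s}(x)=\chi(x/y)f_\tau(x),\qquad f_{\mathrm l}=f_\tau-f_{\mathrm s},\qquad T_0=f_{\mathrm s}^{*n}*k_\tau,\qquad T_1=T-T_0.
\]
By telescoping, $T_1$ is a sum of $n$ convolutions of $f_{\mathrm l}$ with subprobability densities. The bounds on the derivatives of $q$ therefore give
\begin{equation}\label{large}
|T_1^{(j)}|\le n\|f_{\mathrm l}^{(j)}\|_\infty\le C(u/y)^5\,\nu u^{-1-j}\qquad(j=1,2).
\end{equation}
After passing to a subsequence, one of the following cases applies.

\medskip\noindent\emph{Case 1: $\beta<3$ and $\nu\ge(\log u)^{3/2}$.}
Here $u=o(b)$ and $n\,\ex_\tau X^3/b^3\le C\nu^{-1/2}\to0$. Take $t_0=c/u$, so that (F1) gives the first part of \eqref{fourier}. By (F2) on $[u,2u]$, we have $|\phi_\tau(t)|\le1-c\nu/n$ for $|t|>t_0$. By Plancherel's identity, the second expression in \eqref{fourier} is at most $C\nu^{3/2}u^3e^{-c\nu}$, which tends to $0$. Lemma~\ref{lem:gauss} yields $\m_n'(p)<0$, a contradiction.

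\medskip\noindent\emph{Case 2: $\beta<3$ and $\nu<(\log u)^{3/2}$.}
Here $p\le u^{2-\gamma+o(1)}$, and \eqref{lower} gives $T(p)\ge\nu u^{-1-o(1)}$. Take $y=u^{1-\gamma/20}$. By \eqref{large},
\[
\left(|T_1'(p)|+p|T_1''(p)|\right)/T(p)\le u^{\gamma/4-\gamma+o(1)}\to0.
\]
The first two distributional derivatives of $k_\tau$ have bounded total mass. Hence, those of $f_{\mathrm s}*k_\tau$ are bounded functions, and they vanish on $(2y,\infty)$. For $j=1,2$, it follows that
\[
|T_0^{(j)}(p)|\le CP_\tau\Big(\sum_{i<n}X_i\mathbf 1_{\{X_i\le2y\}}\ge n\mu_\tau+u/2\Big).
\]
The sum has mean at most $n\mu_\tau$ and variance at most $C\nu u^2(y/u)^{3-\beta}$, and its terms are bounded by $2y$. Bernstein's inequality bounds the probability by
\[
\exp\left(-c\min\{\nu^{-1}(u/y)^{3-\beta},\,u/y\}\right),
\]
which is smaller than every negative power of $u$. Thus, $|T'(p)|+p|T''(p)|=o(T(p))$, and \eqref{criteria} gives $\varepsilon_n'(p)>0$, a contradiction.

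\medskip
For $\beta=3$, we need one more Fourier bound. If a density $\tilde f$ is at least $cx^{-3}$ on $[x_0,R]$ and $R$ is large, then its characteristic function satisfies
\begin{equation}\label{critical}
|\tilde\phi(t)|\le e^{-ct^2\log R}\ \text{ for }|t|\le R^{-1/2},\qquad |\tilde\phi(t)|\le e^{-c/R}\ \text{ for }|t|>R^{-1/2}.
\end{equation}
To see this, write $1-|\tilde\phi(t)|^2=\iint(1-\cos t(x-x'))\tilde f(x)\tilde f(x')\d x\d x'$. For $|t|$ below a small constant, restricting to $x'\in[x_0,x_0+1]$ and $x_0\le x\le\min\{R,1/|t|\}$ gives the lower bound $ct^2\log\min\{R,1/|t|\}$. For the remaining $t$, use (F2).

\medskip\noindent\emph{Case 3: $\beta=3$ and $u=O(b)$.}
Here $u\le n^{2/3}$ eventually, and $n\,\ex_\tau X^3/b^3\le Cnu/b^3=O(1/\log u)$. Apply \eqref{critical} to $f_\tau$ with $R=u$. This gives \eqref{fourier} with $t_0=u^{-1/2}$, since $b^3e^{-cn/u}\to0$. Lemma~\ref{lem:gauss} again yields a contradiction.

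\medskip\noindent\emph{Case 4: $\beta=3$ and $\omega:=u/b\to\infty$.}
Here $\nu\to0$ and $p\le C(n+u)$, and \eqref{lower} gives $T(p)\ge c\nu/u\asymp n/u^3$. Take $y=u\omega^{-1/10}$, so that $y\ge b\ge\sqrt n$. By \eqref{large},
\[
\left(|T_1'(p)|+p|T_1''(p)|\right)/T(p)\le C\omega^{1/2}(n+u)/u^2\le C\omega^{-1/2}\to0.
\]
To bound $T_0$, put $\Lambda=\int e^{x/y}f_{\mathrm s}(x)\d x$ and $\tilde f(x)=e^{x/y}f_{\mathrm s}(x)/\Lambda$. Since $\Lambda\le1+\mu_\tau/y+C\,\ex_\tau X^2/y^2$ and $n\,\ex_\tau X^2\le Cy^2$, we have $\Lambda^n\le Ce^{n\mu_\tau/y}$. Moreover,
\[
T_0(x)=\Lambda^n\left(1+\frac1{\tau y}\right)^{-2}e^{-x/y}\,\tilde T(x),\qquad \tilde T:=\tilde f^{*n}*k_{\tau+1/y}.
\]
The density $\tilde f$ is uniformly bounded and satisfies \eqref{critical} with $R=\sqrt n$. Put $b_0=\sqrt{n\log n}$. Fourier inversion gives $|\tilde T^{(j)}|\le Cb_0^{-1-j}$ for $j=0,1,2$. Since $y\ge b\ge cb_0$ and $p\ge n\mu_\tau+u$, we obtain $|T_0^{(j)}(p)|\le Ce^{-u/y}b_0^{-1-j}$.

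Finally, $v:=u/b_0$ satisfies $v\le C\omega\sqrt{\log u/\log n}\le C\omega\sqrt{1+\log v}$, so $v\le C\omega^2$. As $b_0\le n$, it follows that
\[
\left(|T_0'(p)|+p|T_0''(p)|\right)/T(p)\le Ce^{-\omega^{1/10}}v^3(1+u/n)\le C\omega^8e^{-\omega^{1/10}}\to0.
\]
By \eqref{criteria}, $\varepsilon_n'(p)>0$. This contradiction completes the proof.
\end{proof}

\subsection{Examples and the Role of Tail Regularity}

\begin{example}[Mixtures over disjoint intervals]
Take finitely many scenarios with bounded densities on disjoint intervals, of which the highest is log-concave. For any positive weights, part (i) of Theorem~\ref{thm:suf} applies to their mixture. In particular, the mixture $\frac34U(1,2)+\frac14U(3,4)$, which is shown in \cite{LM} not to be DGMRD, becomes DMRD once enough copies are pooled.
\end{example}

\begin{example}[Generalized inverse Gaussian and Birnbaum--Saunders distributions]
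Let $f(x)$ be proportional to $x^{-\beta}e^{-x-1/x}$ for $x>0$. For every $\beta$, the variable $\log X$ has a log-concave density, so $X$ is IGFR. All these distributions have $\theta=1$, yet their large sums are all DGMRD if and only if $\beta\le3$. The Birnbaum--Saunders distribution satisfies the assumptions of part (ii) with $\beta=1/2$. Its large sums are therefore DGMRD for all values of its parameters.
\end{example}

\begin{example}[An oscillating tail]\label{ex:osc}
Let $f(x)$ be proportional to $(2+\sin x)e^{-x}$ for $x>0$, so that \eqref{cond} holds. The Laplace transform of $2+\sin x$ is $2/s+1/(s^2+1)$. Expanding its $n$-th power in partial fractions shows that, for fixed $n$ and $x\to\infty$,
\[
f^{*n}(x)=C_nx^{n-1}e^{-x}\left(1+a_n\cos(x-\omega_n)+o(1)\right),\qquad a_n=2\cdot4^{-n},
\]
with constants $C_n>0$ and $\omega_n$. The functions $\F_n$ and $D_n$ have the same form, with amplitudes $a_n/\sqrt2$ and $a_n/2$. Hence, $\m_n$ approaches a non-constant periodic function. The DGMRD property would give $\m_n(x+v)\le(1+v/x)\m_n(x)$ for $v>0$, which would make that function non-increasing. Thus, no $Z_n$ is DGMRD.
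\end{example}

\section{The IGFR Class and Infinite Means}\label{sec:igfr}
A non-negative random variable with density $f$ is IGFR if its \emph{generalized failure rate} $xf(x)/\F(x)$ is non-decreasing. When the mean is finite, IGFR implies DGMRD \cite{BCR,LM}, so \eqref{cond} is necessary in this class as well. Without a finite mean, heavy tails can survive pooling, but only if they are extremely heavy.

\begin{theorem}\label{thm:igfr}
Let $X$ be non-negative, absolutely continuous and heavy-tailed, with finite or infinite mean. If $Z_n$ is IGFR for every $n$ in a set $\N$ with bounded ratios, then $\ex\sqrt X=\infty$. The exponent $1/2$ cannot be replaced by a smaller one.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:nec}, $\ex X=\infty$. For $n\in\N$, the generalized failure rate of $Z_n$ thus increases to a limit $\alpha\in(0,1]$. Hence, $\F_n$ is regularly varying with exponent $-\alpha$, and $x^\alpha\F_n(x)$ is non-decreasing. Since $\alpha=\sup\{s:\ex Z_n^s<\infty\}=\sup\{s:\ex X^s<\infty\}$, it does not depend on $n$.

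Let $L(s)=\ex e^{-sX}$. By Karamata's theorem \cite[XIII.5]{Fe}, for a fixed $n\in\N$ the function $1-L(s)^n$ is regularly varying at $0$ with exponent $\alpha$. So is $1-L(s)$, which is asymptotic to $(1-L(s)^n)/n$. Define $a_n$ by $n(1-L(1/a_n))=1$. Then $Z_n/a_n$ converges in distribution to a variable $Y$ with $\ex e^{-sY}=e^{-s^\alpha}$. Taking the limit along $\N$ shows that $x^\alpha P(Y>x)$ is non-decreasing. This excludes $\alpha=1$, for which $Y=1$.

For $\alpha<1$, use the identity $1-e^{-s^\alpha}=s\int_0^\infty e^{-sx}P(Y>x)\d x$. Letting $s\to0$ shows, by monotone convergence, that $x^\alpha P(Y>x)$ increases to $1/\Gamma(1-\alpha)$, where $\Gamma$ now denotes the gamma function. Therefore,
\[
\frac{s^\alpha-1+e^{-s^\alpha}}{s}=\int_0^\infty e^{-sx}\left(\frac{x^{-\alpha}}{\Gamma(1-\alpha)}-P(Y>x)\right)\mathrm{d}x
\]
has a non-negative integrand and is non-increasing in $s$. The left side is positive and asymptotic to $s^{2\alpha-1}/2$ as $s\to0$. This forces $\alpha\le1/2$. Consequently, $\F_n(x)\ge cx^{-1/2}$ for large $x$, so $\ex\sqrt{Z_n}=\infty$ and $\ex\sqrt X=\infty$.

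For sharpness, let $X$ have the L\'evy density $(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$. Then $\log X$ has a log-concave density, so $X$ is IGFR. The sum $Z_n$ is distributed as $n^2X$ and is also IGFR, while $\ex X^s<\infty$ for every $s<1/2$.
\end{proof}

\section{Discussion: Summary, Limitations \& Open Questions}
We studied the elasticity of expected demand when independent, identically distributed demand levels are added. For one market, increasing elasticity is compatible with power tails. For all large pooled markets, it requires an exponential moment and, when $\theta$ is finite, an infinite second moment at the critical tilt. For the two regular families of Theorem~\ref{thm:suf}, nothing more is required. Thus, a heavy-tailed model of individual demand cannot justify the DGMRD assumption at every level of aggregation, whereas a mixture of bounded scenarios can justify it at all sufficiently high levels.

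These results have limitations. First, they concern monotonicity of the elasticity over the whole price range. Its failure does not by itself imply that the seller has several optimal prices. Second, they are asymptotic, and we give no bound on the number of markets needed in Theorem~\ref{thm:suf}.

Two questions remain. Example~\ref{ex:osc} shows that \eqref{cond} is not sufficient in general, and a characterization for irregular tails will have to control their oscillation. Also, we do not know whether a heavy-tailed distribution can have DGMRD sums along a set of $n$ with unbounded ratios. By Lemma~\ref{lem:mom}, such a distribution would have all moments finite.

\end{document}
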